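\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathscr H}
\newcommand{\Ht}{\widetilde{\mathcal H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title[The optimal Hopf topological criterion]{The Optimal Topological Criterion for Hopf Bifurcations: Exact Persistence Margin and Onset Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barrios, Ech\'avez and \'Alvarez bounded from below the maximum one-dimensional Vietoris--Rips persistence of a delay-reconstructed Hopf cycle in terms of its reach $R$, the sampling error $\delta$, and the perturbation size $q$. We determine the best possible bound. In every embedding dimension, for all $0<\delta\le R$ and $q\ge0$, it is the positive part of
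\[
\sqrt3\,R-2\delta\sqrt{1-\delta^2/(4R^2)}-(2+\sqrt3)\,q .
\]
Near the bifurcation we also remove the embedding and reach hypotheses and compute the leading term of the persistence. For an observable that sees the critical mode, it grows like $(\mu-\mu_c)^{1/2}$ unless the delay is a multiple of half the critical period. For odd and even multiples the exponents are $1$ and $3/2$, provided the respective coefficients do not vanish. All three coefficients are given in closed form.
\end{abstract}

\maketitle

\section{Introduction}

Many nonlinear systems begin to oscillate through a supercritical Hopf bifurcation, in which a small attracting cycle grows out of an equilibrium \cite{HKW,Kuz}. When only a scalar signal is recorded, delay coordinates turn the signal into a point cloud \cite{Takens}, and the cycle becomes a loop in that cloud. The length of the longest bar in one-dimensional persistent homology then measures how pronounced the oscillation is \cite{EGK,PH}.

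Barrios, Ech\'avez and \'Alvarez \cite[Theorem~1]{BEA} made this into a quantitative criterion. Suppose that the reconstructed cycle is embedded with reach $R$, that it is sampled with error $\delta<\frac12\sqrt{3/10}\,R$, and that the sample is perturbed by at most $q$. They show that the longest bar has length at most $4q$ before the bifurcation and at least
\begin{equation}\label{eq:old}
2\sqrt{3/10}\,R-4\delta-4q
\end{equation}
after it. They also prove a square-root growth law for the cubic normal form. For general systems such a law is a hypothesis of their analysis \cite[Proposition~1]{BEA}.

The bound \eqref{eq:old} rests on the reconstruction theorem of Niyogi, Smale and Weinberger \cite{NSW}, of which stronger versions are known. Attali et al.\ \cite{Attali} found tight conditions for unions of balls, with noiseless threshold $(2-\sqrt2)R$ for manifolds. Kim et al.\ \cite{Kim} and Majhi \cite{Majhi} treat Vietoris--Rips complexes, the former at scales up to $\sqrt{2(m+1)/m}\,(R-q)$ in $\R^m$. These results recover the whole homotopy type. If one asks only for a surviving loop, standard tools give more. The loop is present in the \v Cech filtration between the radii $\delta+q$ and $R-q$, and the \v Cech--Rips comparison \cite{dSG}, applied to triangles only, yields
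\begin{equation}\label{eq:affine}
\sqrt3\,R-2\delta-(2+\sqrt3)\,q .
\end{equation}
As we shall see, even this bound falls short of the optimum for every $\delta>0$ at which it is positive.

Exact values of the longest bar are known for special curves. Adamaszek and Adams \cite{AA} treated the circle, and Adamaszek, Adams and Reddy \cite{AAR} treated ellipses with semi-axes $b<a\le\sqrt2\,b$. Perea and Harer \cite{PH} computed the semi-axes of the ellipse traced by a delayed sinusoid. Its persistence follows when the eccentricity is small enough for \cite{AAR} to apply \cite{Perea}.

Our main result replaces \eqref{eq:old} by the exact optimum (Theorems~\ref{thm:main} and~\ref{thm:sharp}). Without noise, detection is guaranteed precisely for $\delta<R$, whereas \eqref{eq:old} and \eqref{eq:affine} stop at about $0.274R$ and $0.866R$. With arbitrarily dense sampling, it is guaranteed precisely for $q<(2\sqrt3-3)R\approx0.464R$. The difficulty is that the worst cases for birth and for death are different curves: a loop is born latest when a sampling gap lies on a straight piece, and it dies earliest on a round circle. We control both effects by the diameter of the curve, and show that any delay in birth caused by flatness is offset by a delay in death.

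We then treat the onset of the cycle without assuming that the delay map is an embedding. Theorem~\ref{thm:onset} gives two-sided estimates for every delay and every $m\ge2$. It proves the square-root law at nonresonant delays and shows that the law fails at resonant ones. The proof extends the degree-one computation of \cite{AAR} to all ellipses.

\section{Mathematical Background}

This section collects the published results that we use and one elementary comparison lemma.

\subsection{Hopf bifurcations}\label{sec:hopf}

Let $\dot x=f(x,\mu)$ be a smooth family on $\R^n$ with equilibrium $x^*(\mu)$, and let $h:\R^n\to\R$ be a smooth observable. Suppose that the Jacobian has simple eigenvalues $\lambda(\mu),\overline{\lambda(\mu)}$ with $\lambda(\mu_c)=i\omega$, $\omega>0$, and that its other eigenvalues have negative real parts. Let $v$ be an eigenvector for $i\omega$. The center manifold has a complex coordinate $z$, with $x=x^*+zv+\bar z\bar v+O(|z|^2)$ at $\mu_c$, in which
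\[
\dot z=\lambda(\mu)z+c_1(\mu)z|z|^2+O(|z|^5).
\]
The bifurcation is \emph{nondegenerate and supercritical} if $\operatorname{Re}\lambda'(\mu_c)>0>\operatorname{Re}c_1(\mu_c)$.

In that case put $\eps=\sqrt{\mu-\mu_c}$ and $r_0=(-\operatorname{Re}\lambda'(\mu_c)/\operatorname{Re}c_1(\mu_c))^{1/2}$. The Hopf theorem \cite{HKW,Kuz} provides, for small $\eps>0$, an attracting cycle $\Gamma_\mu$ given by $z=\eps r_0e^{i\theta}+O(\eps^3)$, where $\theta=\Omega(\eps)t$ and
\begin{equation}\label{eq:freq}
\Omega(\eps)=\omega+\omega_2\eps^2+O(\eps^3),\qquad
\omega_2=\operatorname{Im}\lambda'(\mu_c)+r_0^2\operatorname{Im}c_1(\mu_c).
\end{equation}
The cycle and its frequency have any prescribed finite smoothness in $(\theta,\eps)$ up to $\eps=0$. In the Taylor expansion of $h$ along the cycle, the terms of order $\eps^2$ come from $z^2$, $|z|^2$, $\bar z^2$ and $\mu-\mu_c$. After a shift of phase, the observed signal is therefore
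\begin{equation}\label{eq:signal}
y(\theta,\eps)=y_0(\eps)+\eps A\cos\theta+\eps^2(B\cos2\theta+C\sin2\theta)+O(\eps^3),
\end{equation}
with $A=2r_0|Dh(x^*)v|$ and real constants $B,C$.

\subsection{Phase space reconstruction and reach}

Fix a delay $\tau>0$ and a dimension $m\ge2$. The delay map sends a state $x(t)$ to $\bigl(h(x(t-k\tau))\bigr)_{k=0}^{m-1}$. We denote by $M_\mu\subset\R^m$ the image of $x^*(\mu)$ if $\mu<\mu_c$, and the image of $\Gamma_\mu$ if $\mu>\mu_c$.

The \emph{reach} of a $C^2$ embedded closed curve $M$ is the largest $R>0$ such that the nearest-point projection $\Pi$ onto $M$ is single-valued on the open $R$-neighborhood of $M$. Federer \cite[Theorems~4.18 and~4.8(8)]{Fed} proved that
\begin{align}
\operatorname{dist}(y-x,T_xM)&\le\frac{|y-x|^2}{2R} &&\text{for }x,y\in M,\label{eq:tangent}\\
|\Pi x-\Pi y|&\le\frac{R}{R-q}\,|x-y| &&\text{for }x,y\text{ within distance }q<R\text{ of }M.\label{eq:proj}
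\end{align}
Letting $y\to x$ in \eqref{eq:tangent} shows that the curvature is at most $1/R$.

\subsection{Persistent homology}

Homology has coefficients in $\mathbb F_2$, and $d_H$ is the Hausdorff distance. The simplices of $\VR(Y,r)$ are the finite subsets of $Y$ of diameter at most $r$.

\begin{definition}[Dominant topological functional]
For a nonempty compact set $Y\subset\R^m$, let $\HH(Y)$ be the supremum of $r'-r$ over all $0<r\le r'$ for which $H_1(\VR(Y,r))\to H_1(\VR(Y,r'))$ is nonzero. If there is no such pair, let $\HH(Y)=0$.
\end{definition}

For finite $Y$ this is the length of the longest bar, as in \cite{BEA}. The functional is invariant under isometries, scales linearly, and is at most $\diam Y$. If $Y$ lies on a line, then $H_1(\VR(Y,r))=0$ for all $r$. Indeed, the link of the leftmost point of a finite subset is empty or a simplex, so that point can be deleted without changing $H_1$.

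Two simplicial maps are \emph{contiguous} if the two images of each simplex lie in a common simplex. Such maps agree on homology. The next lemma is a form of the interleaving argument of \cite{CdSO}.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that $\phi:Y\to Z$ and $\psi:Z\to Y$ increase distances by at most $e_1\ge0$ and $e_2\ge0$, respectively, and that $|\psi\phi(y)-y'|\le|y-y'|+e_1+e_2$ for all $y,y'\in Y$. Then $\HH(Y)\le\HH(Z)+e_1+e_2$. In particular,
\[
|\HH(Y)-\HH(Z)|\le4d_H(Y,Z),
\]
and $4$ can be replaced by $2$ when $Y\subset Z$.
\end{lemma}

\begin{proof}
If $r'-r>\HH(Z)+e_1+e_2$, the composite
\[
\VR(Y,r)\xrightarrow{\ \phi\ }\VR(Z,r+e_1)\hookrightarrow\VR(Z,r'-e_2)\xrightarrow{\ \psi\ }\VR(Y,r')
\]
vanishes on $H_1$ and is contiguous to the inclusion. For the last assertions use nearest-point maps. Each increases distances by at most $2d_H(Y,Z)$, and one of them is an inclusion when $Y\subset Z$.
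\end{proof}

\section{The Optimal Topological Criterion}

\subsection{Setup}

We use the hypotheses of \cite{BEA}, without their restriction on the size of the sampling error.

\medskip\noindent
\textbf{(H1) (Embedded attracting cycle).} The system has a supercritical Hopf bifurcation at $\mu_c$, and the delay map embeds $\Gamma_\mu$. Thus $M_\mu$ is a point for $\mu<\mu_c$, and a $C^2$ embedded closed curve of reach $R_\mu$ for $\mu>\mu_c$.

\medskip\noindent
\textbf{(H2) (Sampling).} A finite nonempty set $P_\mu\subset M_\mu$ satisfies $d_H(P_\mu,M_\mu)\le\delta_\mu$.

\medskip\noindent
\textbf{(H3) (Perturbation).} The observed finite cloud $\widetilde X_\mu$ satisfies $d_H(P_\mu,\widetilde X_\mu)\le q_\mu$.

\medskip
We write $\Ht(\mu)=\HH(\widetilde X_\mu)$ and $\mathcal H_\infty(\mu)=\HH(M_\mu)$.

\begin{definition}[Margin and shape factor]
For $0<\delta\le R$ and $q\ge0$, let
\[
g(R,\delta)=2\delta\sqrt{1-\frac{\delta^2}{4R^2}},\qquad
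F(R,\delta,q)=\max\bigl\{0,\ \sqrt3\,R-g(R,\delta)-(2+\sqrt3)q\bigr\}.
\]
For a $C^2$ embedded closed curve $M$ of reach $R$, let
\[
u=\arcsin\min\Bigl\{\frac12,\ \frac{\diam M}{2R}-1\Bigr\},\qquad
\Lambda(M)=\frac2{\sqrt3}\sin\Bigl(\frac\pi3+u\Bigr).
\]
\end{definition}

Lemma~\ref{lem:arcs} below gives $\diam M\ge2R$, so $0\le u\le\pi/6$ and $1\le\Lambda(M)\le2/\sqrt3$. On a circle of radius $R$, doubling an arc with chord $\delta$ produces an arc with chord $g(R,\delta)$. This function also occurs in the Gromov--Hausdorff estimates of Brahme and Ott \cite{BO} for subsets of the round circle.

\subsection{Geometry of the reconstructed orbit}

In this subsection $M\subset\R^m$ is a $C^2$ embedded closed curve of reach $1$ and length $L$, and $\Lambda=\Lambda(M)$. For $|x-y|<2$ we put $\sigma(x,y)=\arcsin(|x-y|/2)$. The first lemma is essentially known; see Boissonnat, Lieutier and Wintraecken \cite{BLW}. We prove it in the form needed here.

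\begin{lemma}[Short arcs]\label{lem:arcs}
We have $L\ge2\pi$ and $\diam M\ge2$. If $x,y\in M$ and $0<|x-y|<2$, then one of the two arcs joining them, the \emph{short arc} $[x,y]$, has length at most $2\sigma(x,y)<L/2$. Every $z\in[x,y]\setminus\{x\}$ satisfies
\begin{equation}\label{eq:spindle}
|x-z|\le|x-y|,\qquad \angle zxy\le\sigma(x,y)-\sigma(x,z).
\end{equation}
\end{lemma}

\begin{proof}
Parametrize $M$ by arclength with $\gamma(0)=x$. For $0<t<L$ let $\rho=|\gamma-x|$ and $w=(\gamma-x)/\rho$, and let $\psi$ be the angle between $w$ and $\gamma'$. Inequality \eqref{eq:tangent}, with base point $\gamma(t)$, gives $\sin\psi\le\rho/2$. Hence $|w'|=(\sin\psi)/\rho\le1/2$. Since $w$ travels from $\gamma'(0)$ to $-\gamma'(0)$ on the unit sphere, $L\ge2\pi$.

Moreover, $\rho'=\cos\psi$ is nonzero wherever $\rho<2$. So $\max\rho\ge2$, and by Rolle's theorem $\{\rho<2\}$ consists of two intervals, one at each end of $(0,L)$. Choose the orientation so that $y$ corresponds to a point of the first. On that interval $\rho'>0$, and $\sigma=\arcsin(\rho/2)$ satisfies
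\[
\sigma'=\frac{\cos\psi}{2\cos\sigma}\ge\frac12\ge|w'|.
\]
Integration gives the remaining assertions.
\end{proof}

Call three distinct points of $M$ \emph{enclosing} if their mutual distances are less than $2$ and their three short arcs cover $M$ with disjoint interiors. The next lemma will control the death of the loop.

\begin{lemma}[Enclosing triples]\label{lem:death}
Every enclosing triple has diameter at least $\sqrt3\,\Lambda$.
\end{lemma}

\begin{proof}
Let $y_1,y_2,y_3$ be enclosing. Let $\alpha_i$ be the angle of their triangle at $y_i$, and let the opposite side have length $2\sin\sigma_i$, where $0<\sigma_i<\pi/2$. Put $\beta=\max_i\sigma_i$ and $\nu=\beta-\pi/3$.

By Lemma~\ref{lem:arcs}, $\sigma_1+\sigma_2+\sigma_3\ge L/2\ge\pi$. For distinct $i,j,k$ this gives $\sigma_j+\sigma_k>\pi/2$, so $\sin^2\sigma_j+\sin^2\sigma_k>1>\sin^2\sigma_i$. The triangle is therefore acute. Its circumradius $\varrho$ satisfies $\sin\sigma_i=\varrho\sin\alpha_i$, and $\sum\sigma_i\ge\sum\alpha_i$ forces $\varrho\ge1$. For such $\varrho$ the function $\alpha\mapsto\arcsin(\varrho\sin\alpha)-\alpha$ is nonnegative and nondecreasing on its domain in $[0,\pi/2)$. The largest angle is at least $\pi/3$, so
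\begin{equation}\label{eq:excess}
0\le\sigma_i-\alpha_i\le\nu,\qquad i=1,2,3.
\end{equation}

Choose $x,x'\in M$ with $|x-x'|=\diam M\ge2$. Applying the first inequality of \eqref{eq:spindle} twice shows that a short arc has diameter less than $2$. After relabeling, we thus have $x\in[y_1,y_2]$ and $x'\in[y_1,y_3]$, both different from $y_1$. Put $s=\sigma(y_1,x)$ and $s'=\sigma(y_1,x')$. The triangle inequality for angles, \eqref{eq:spindle} and \eqref{eq:excess} give
\[
\angle xy_1x'\le(\sigma_3-s)+\alpha_1+(\sigma_2-s')\le\pi-s-s'+2\nu .
\]
Hence $\Theta=\max\{\angle xy_1x',\,\pi-s-s'\}$ is at most $\pi$ and equals $\pi-s-s'+2t$ for some $t\in[0,\nu]$.

The complex numbers $e^{it}(1-e^{-2is})$ and $e^{-it}(1-e^{2is'})$ have moduli $|x-y_1|$ and $|x'-y_1|$, and the angle between them is $\Theta$. By the law of cosines, their distance is at least $|x-x'|$. Consequently
\[
\diam M\le|e^{it}-e^{-it}|+2\le2+2\sin\nu .
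\]
It follows that $\nu\ge u$, and the diameter $2\sin\beta$ of the triple is at least $2\sin(\pi/3+u)=\sqrt3\,\Lambda$.
\end{proof}

The same factor $\Lambda$ bounds the sampling gaps, which control the birth of the loop.

\begin{lemma}[Sampling gaps]\label{lem:birth}
If $p,p',z\in M$ and $|z-p|=|z-p'|\le\delta\le1$, then $|p-p'|\le\Lambda\,g(1,\delta)$.
\end{lemma}

\begin{proof}
Assume $p\ne p'$ and write $|z-p|=2\sin s$ with $0<s\le\pi/6$. Then $2\sin2s\le g(1,\delta)$. Let $\chi\in[0,\pi/2)$ be the base angle of the isosceles triangle $pzp'$, so that $|p-p'|=4\sin s\cos\chi$. It suffices to prove $\cos\chi\le\Lambda\cos s$. This is clear if $\chi\ge s$, so suppose that $t=s-\chi>0$.

Let $w=(p'-p)/|p'-p|$. By \eqref{eq:tangent}, one of the unit tangent vectors at $p'$ makes an angle at most $s$ with $p'-z$, and hence at most $s+\chi$ with $w$. Follow $M$ from $p'$ in that direction for a length $\pi/2-s-\chi$. Since the curvature is at most $1$, the coordinate $\langle\cdot,w\rangle$ increases by at least
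\[
\int_0^{\pi/2-s-\chi}\cos(s+\chi+\xi)\,d\xi=1-\sin(s+\chi).
\]
Starting from $p$, we can likewise decrease this coordinate by at least the same amount. Therefore
\[
\diam M\ge4\sin s\cos\chi+2-2\sin(s+\chi)=2+2\sin t .
\]
Since also $t\le\pi/6$, we obtain $t\le u$. Finally,
\[
\frac{\cos\chi}{\cos s}=\cos t+\tan s\sin t\le\cos t+\frac{\sin t}{\sqrt3}
=\frac2{\sqrt3}\sin\Bigl(\frac\pi3+t\Bigr)\le\Lambda .\qedhere
\]
\end{proof}

\subsection{Topological detection criterion}

\begin{theorem}[Hopf topological criterion: optimal pointwise margin]\label{thm:main}
Assume \textnormal{(H1)--(H3)}.
\begin{enumerate}
\item[(i)] If $\mu<\mu_c$, then $\Ht(\mu)\le2q_\mu$.
\item[(ii)] If $\mu>\mu_c$ and $\delta_\mu\le R_\mu$, then
\begin{equation}\label{eq:main}
\Ht(\mu)\ge\Lambda(M_\mu)\Bigl(\sqrt3\,(R_\mu-q_\mu)-g(R_\mu,\delta_\mu)\Bigr)-2q_\mu .
\end{equation}
In particular, $\Ht(\mu)\ge F(R_\mu,\delta_\mu,q_\mu)$.
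\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) the cloud has diameter at most $2q_\mu$, which proves the claim.

For (ii), drop the index $\mu$, rescale to $R=1$, and write $X=\widetilde X_\mu$ and $g=g(1,\delta)$. We may assume that the right side of \eqref{eq:main} is positive. Then $q<1$. Take any $r,r'$ with
\[
\Lambda g+2q<r<r'<\sqrt3\,\Lambda(1-q).
\]
We construct a cycle in $\VR(X,r)$ that is not a boundary in $\VR(X,r')$.

\emph{A winding number.} Put $d=r'/(1-q)$, so that $d<\sqrt3\,\Lambda\le2$. Map each edge of $\VR(M,d)$ onto its short arc. Around a triangle, the three signed arc lengths add up to a multiple of $L$, and each has absolute value less than $L/2$. If the sum were nonzero, it would be $\pm L$ and the three signs would agree. The vertices would then be enclosing, contrary to Lemma~\ref{lem:death}. So the map extends to a continuous map from the $2$-skeleton of $\VR(M,d)$ to $M$.

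Let $N$ be the closed $q$-neighborhood of $M$. It contains $X$. By \eqref{eq:proj}, $\Pi$ induces a simplicial map $\VR(N,r')\to\VR(M,d)$ that fixes the points of $M$. Composing, we obtain a homomorphism
\[
W:H_1(\VR(N,r'))\longrightarrow H_1(M)=\mathbb F_2 .
\]
It takes the value $1$ on the polygon given by any sufficiently fine subdivision of $M$.

\emph{A cycle in the data.} For $p\in P$ let $V_p=\{z\in M:|z-p|=\operatorname{dist}(z,P)\}$. These finitely many compact sets cover $M$, and any two that are disjoint are a positive distance apart. Take a cyclically indexed subdivision $(z_j)$ of $M$, and choose $p_j\in P$ with $z_j\in V_{p_j}$. If the subdivision is fine enough, $V_{p_j}$ meets $V_{p_{j+1}}$ for every $j$. Lemma~\ref{lem:birth}, applied to a common point, gives $|p_j-p_{j+1}|\le\Lambda g$.

Choose $x_j\in X$ with $|x_j-p_j|\le q$. Each set $\{p_j,p_{j+1},x_j,x_{j+1}\}$ has diameter at most $\Lambda g+2q<r$. Since $\delta<g<r$, each set $\{z_j,z_{j+1},p_j,p_{j+1}\}$ also has diameter less than $r$ when the subdivision is fine enough. Hence $(x_j)$ is a cycle in $\VR(X,r)$, and it is homologous to $(z_j)$ in $\VR(N,r')$. So $W$ takes the value $1$ on it, and it does not bound in $\VR(X,r')$.

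Thus $\HH(X)\ge r'-r$. Letting $r$ and $r'$ tend to the ends of their range proves \eqref{eq:main}. If $F>0$, the bracket in \eqref{eq:main} is positive, and $\Lambda\ge1$ gives the last assertion.
\end{proof}

\begin{theorem}[Optimality for all parameter values]\label{thm:sharp}
Let $m\ge2$, $0<\delta\le R$ and $q\ge0$. Among all systems and data satisfying \textnormal{(H1)--(H3)} in dimension $m$ with $\mu>\mu_c$ and $(R_\mu,\delta_\mu,q_\mu)=(R,\delta,q)$, the infimum of $\Ht(\mu)$ equals $F(R,\delta,q)$. It is approached by delay vectors of perturbed scalar signals of the Hopf normal form.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:main}, only examples are needed. Rescale to $R=1$ and let $M$ be the unit circle in a plane $\mathbb C\subset\R^m$. Write
\[
\delta=2\sin(\alpha/2),\quad 0<\alpha\le\pi/3,\qquad \rho=1-q,\qquad \ell=\sin\alpha+q,
\]
so that $F=\max\{0,\sqrt3\rho-2\ell\}$. Data admissible for smaller $\delta,q$ remain admissible for larger ones. If $\sqrt3\rho<2\ell$, we therefore shrink $\delta$ and $q$ by a common positive factor until equality holds. So we may assume $2\ell\le\sqrt3\rho$. Then $x_0=\sqrt{\rho^2-\ell^2}$ lies in $[\rho/2,\cos\alpha]$. Define
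\begin{gather*}
P^*=\{e^{i\theta}:\alpha\le|\theta|\le\pi\},\qquad Z=\{z:|z|=\rho,\ \operatorname{Re}z\le x_0\},\\
X^*=Z\cup\{x\pm i\ell:x_0\le x\le\cos\alpha\}.
\end{gather*}
Thus $X^*$ is a circular arc with two parallel segments attached at its ends.

\emph{Admissibility.} We have $d_H(P^*,M)=\delta$. Every point of $X^*$ has modulus in $[1-q,1+q]$ and argument of absolute value at least $\alpha$, so it is within $q$ of $P^*$. Conversely, consider $e^{i\theta}$ with $\alpha\le\theta\le\pi$. If $\rho\cos\theta\le x_0$, then $\rho e^{i\theta}\in Z$. Otherwise $x_0<\rho\cos\theta\le\cos\theta\le\cos\alpha$ and $\rho\sin\theta<\ell$, and there are two cases. If $\sin\theta\le\ell$, the point $\cos\theta+i\ell\in X^*$ is within $q$ of $e^{i\theta}$. If $\sin\theta>\ell$, the radial segment from $\rho e^{i\theta}$ to $e^{i\theta}$ meets the upper segment of $X^*$. By symmetry, $d_H(P^*,X^*)\le q$.

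\emph{Persistence of the arc.} For $r<2\ell$ no edge crosses the opening of $Z$. In the angular coordinate, $\VR(Z,r)$ is then a Vietoris--Rips complex of an interval, and its $H_1$ vanishes.

For $r\ge\sqrt3\rho$, take a $1$-cycle of $\VR(Z,r)$ and add to its vertices the three points $\rho e^{\pm i\pi/3},-\rho\in Z$. The vertices on the shorter circular arc of any edge span a simplex. So each edge may be replaced by a path through circularly consecutive vertices, and the cycle is homologous to zero or to the full polygon. By the same replacement, the full polygon is homologous to the boundary of the triangle on the three added points, which is a simplex. Hence $H_1$ vanishes again (compare \cite{AA}). We conclude that $\HH(Z)\le\sqrt3\rho-2\ell=F$.

\emph{Removing the segments.} We use a crushing in the sense of Hausmann \cite{Haus}. For $x_0\le t\le\cos\alpha$, the map $c_t(x+iy)=\min\{x,t\}+iy$ sends $X^*$ into itself and does not increase distances. These maps join a retraction onto $Z$ to the identity. If $r<r'$ and $|t-t'|\le r'-r$, then $c_t$ and $c_{t'}$ are contiguous as maps $\VR(X^*,r)\to\VR(X^*,r')$. On homology, the inclusion therefore factors through $\VR(Z,r)\hookrightarrow\VR(Z,r')$. Hence $\HH(X^*)\le F$.

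\emph{Finite data.} Let $\zeta>0$. Choose a finite subset of $P^*$ that contains $e^{\pm i\alpha}$ and is within Hausdorff distance $\delta$ of $M$, and a finite $\zeta$-dense subset of $X^*$. For each point of either set, add to the other a partner at distance at most $q$, taken from $X^*$ or $P^*$ as appropriate. The resulting sets $P,X$ satisfy (H2) and (H3), and $\HH(X)\le F+2\zeta$ by Lemma~\ref{lem:compare}.

Finally, take $\dot z=(\mu+i\omega)z-z|z|^2$, $h=\operatorname{Re}z$ and $\omega\tau=\pi/m$. The vectors $(\cos k\omega\tau)_k$ and $(\sin k\omega\tau)_k$ are orthogonal with squared length $m/2$. So $M_\mu$ is a circle of radius $\sqrt{m\mu/2}$, which equals $R$ for a suitable $\mu$. For each pair of partners $(p,x)$, choose a time at which the delay vector equals $p$. By periodicity, the corresponding delay windows can be taken disjoint. Perturbing the $m$ readings in each window by the coordinates of $x-p$ produces the cloud $X$.
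\end{proof}

\begin{remark}[Exact detection thresholds]
The numbers $R,\delta,q$, with $\delta\le R$, guarantee a bar of length bounded away from zero if and only if $g(R,\delta)+(2+\sqrt3)q<\sqrt3\,R$. For $q=0$ this reads $\delta<R$, and as $\delta\to0$ it becomes $q<(2\sqrt3-3)R$. Since $F(R,R,q)=0$, no positive bound exists for $\delta\ge R$.
\end{remark}

\section{Onset Laws for the Topological Functional}

Theorem~\ref{thm:sharp} exhausts what the reach alone can tell us. Near $\mu_c$, the expansion \eqref{eq:signal} gives more information: after rescaling, $M_\mu$ is close to an ellipse or to a segment. We first compute the functional in these two situations.

\subsection{Elliptic reconstructions}

For $a\ge b>0$ define
\begin{equation}\label{eq:kappa}
\kappa(a,b)=
\begin{cases}
\dfrac{4\sqrt3\,ab^2}{a^2+3b^2}, & a\le\sqrt3\,b,\\[3mm]
2b, & a\ge\sqrt3\,b.
\end{cases}
\end{equation}
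For $a\le\sqrt2\,b$ the following result, and the role of inscribed equilateral triangles in it, are due to \cite{AA,AAR}. Their method requires balls centered on the ellipse to meet it in connected sets, which fails at larger eccentricity. We use a variance estimate instead.

\begin{proposition}[Ellipses of arbitrary eccentricity]\label{prop:ellipse}
The ellipse $E=\{x^2/a^2+y^2/b^2=1\}$ satisfies $\HH(E)=\kappa(a,b)$.
\end{proposition}

\begin{proof}
Put $t=\max\{b^2/a^2,1/3\}$ and $K=(1+3t)^2/(48t)$. Then $K\ge1/4$ and $\kappa:=\kappa(a,b)=b/\sqrt K$.

\emph{A variance estimate.} Give three points $x_1,x_2,x_3$ of the plane fixed weights $w_j\ge0$ with sum $1$. Let $\bar x$ be their mean, and let $s_1\ge s_2$ be the eigenvalues of their covariance matrix $S$. We claim that
\begin{equation}\label{eq:var}
s_1+ts_2\le K\diam\{x_1,x_2,x_3\}^2 .
\end{equation}
The nonzero eigenvalues of $S$ are those of the matrix $(\sqrt{w_jw_k}\langle x_j-\bar x,x_k-\bar x\rangle)_{j,k}$, which is linear in the three squared side lengths. So $s_1+ts_2=(1-t)s_1+t\operatorname{tr}S$ is a convex function of these squared lengths. For triangles of diameter at most $1$ they range over a compact convex set, because positive semidefinite Gram matrices form a closed convex cone. It suffices to check its extreme points.

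In a nondegenerate triangle, a side shorter than $1$ can be varied in both directions. Hence an extreme triangle is collinear, or equilateral with side $1$. In the collinear case $s_2=0$ and $s_1\le1/4\le K$. In the equilateral case take the vertices $z_j=e^{2\pi ij/3}/\sqrt3$, and let $\zeta$ be their weighted mean. Since $z_j^2=\bar z_j/\sqrt3$,
\[
s_1+s_2=\tfrac13-|\zeta|^2,\qquad
s_1-s_2=\Bigl|\sum_jw_jz_j^2-\zeta^2\Bigr|\le\frac{|\zeta|}{\sqrt3}+|\zeta|^2 .
\]
Therefore
\[
s_1+ts_2\le\frac{1+t}6+\frac{1-t}{2\sqrt3}|\zeta|-t|\zeta|^2\le\frac{1+t}6+\frac{(1-t)^2}{48t}=K,
\]
which proves \eqref{eq:var}.

\emph{Lower bound.} Suppose that the convex hull of three points of $E$ contains the origin, and choose weights with mean $0$. Averaging the equation of $E$ gives
\[
b^2=(b^2/a^2)S_{11}+S_{22}\le tS_{11}+S_{22}\le s_1+ts_2 .
\]
By \eqref{eq:var}, the three points have diameter at least $\kappa$. For $r'<\kappa$, the map from the $2$-skeleton of $\VR(E,r')$ to the plane that is affine on simplices thus avoids the origin. Fine inscribed polygons exist at every positive scale and have winding number $1$, so they do not bound in $\VR(E,r')$. Hence $\HH(E)\ge\kappa$.

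\emph{Upper bound.} Let $r'>\max\{r,\kappa\}$. Call a polygonal path along $E$ \emph{fine} if each step spans an arc of diameter at most $r'$. Refining a fine path does not change it up to boundaries in $\VR(E,r')$.

Consider a chord of length less than $r'$ and the arc that it cuts off on the side away from the origin. If the chord passes through the origin, take either arc. The parallel chords with endpoints on this arc are no longer than the given one. Closely spaced parallel chords therefore cut the cap into pieces of diameter at most $r'$. It follows that the chord is homologous to a fine path along the arc.

After a common refinement, every cycle of $\VR(E,r)$ is thus homologous in $\VR(E,r')$ to zero or to a fine polygon going once around $E$. If $a\ge\sqrt3\,b$, both halves of this polygon are homologous to the minor axis, which has length $\kappa$, so the polygon bounds. If $a\le\sqrt3\,b$, the points
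\[
(a,0),\qquad\Bigl(a\,\frac{a^2-3b^2}{a^2+3b^2},\ \pm\frac\kappa2\Bigr)
\]
lie on $E$ and form an equilateral triangle of side $\kappa$ containing the origin. The polygon is homologous to the boundary of this triangle, and again it bounds. So the map on $H_1$ from scale $r$ to scale $r'$ vanishes, and $\HH(E)\le\kappa$.
\end{proof}

\subsection{Flattened reconstructions}

The next result allows self-intersections. Its upper bound is in the spirit of the width estimates of \cite{BCM}.

\begin{proposition}[Curves collapsing to a segment]\label{prop:thin}
Let $U_\eta$ and $V_\eta$ be continuous $2\pi$-periodic functions with values in $\R$ and $\R^{m-1}$. Suppose that, as $\eta\downarrow0$, they converge uniformly to $c\cos\theta$, with $c>0$, and to $V(\theta)$. Let $Y_\eta$ be the image of $(U_\eta,\eta V_\eta)$. Then
\[
\HH(Y_\eta)=(G+o(1))\,\eta,\qquad G=\max_\theta|V(\theta)-V(-\theta)| .
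\]
\end{proposition}

\begin{proof}
Fix $\zeta>0$. If $\cos\theta$ is close to $\cos\theta'$, then $\theta'$ is close to $\pm\theta$ modulo $2\pi$. Hence there is $t>0$ such that, for small $\eta$,
\[
|U_\eta(\theta)-U_\eta(\theta')|\le t\quad\Longrightarrow\quad|V_\eta(\theta)-V_\eta(\theta')|\le G+\zeta .
\]
Projection onto the first coordinate shortens the distance of such a pair of points by at most $(G+\zeta)\eta$. It shortens the distance of any other pair by $O(\eta^2/t)$. Apply Lemma~\ref{lem:compare} to this projection and any section of it, with $e_1=0$ and $e_2=(G+\zeta)\eta$. The image is an interval, so $\HH(Y_\eta)\le(G+\zeta)\eta$ for small $\eta$.

For the lower bound assume $0<\zeta<G$. Let $\theta_0\in(0,\pi)$ attain $G$, and put $u_0=c\cos\theta_0$ and $r'=(G-\zeta)\eta$. Choose a small closed interval $J\subset(0,\pi)$ with $\theta_0$ in its interior. For small $\eta$ the following statements hold:
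\begin{enumerate}
\item[(a)] the images $Y_+$ and $Y_-$ of $J$ and $-J$ are more than $r'$ apart;
\item[(b)] every $\theta$ with $|U_\eta(\theta)-u_0|\le r'$ lies in the interior of $J\cup(-J)$;
\item[(c)] $U_\eta-u_0$ has opposite signs at the two ends of $J$.
\end{enumerate}
Say that an edge of $\VR(Y_\eta,r')$ \emph{crosses} if exactly one endpoint has first coordinate less than $u_0$. Mark the crossing edges whose endpoints lie in $Y_+$. By (a) and (b), a triangle with a crossing edge has all its vertices in $Y_+$ or all in $Y_-$. So every triangle has zero or two marked edges, and the marking is a cocycle. By (c), it takes the value $1$ on the polygon given by any sufficiently fine subdivision of the parameter circle that includes the ends of $J$. Such polygons exist at every positive scale. Thus $\HH(Y_\eta)\ge r'$.
\end{proof}

\subsection{The criterion without an embedding hypothesis}

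We now replace (H1) by a condition at the critical parameter alone.

\medskip\noindent
\textbf{(H1$'$) (Observable critical mode).} The bifurcation is nondegenerate and supercritical in the sense of Section~\ref{sec:hopf}, and $Dh(x^*)v\ne0$. Thus $A>0$ in \eqref{eq:signal}.

\begin{theorem}[Two-sided onset laws for every delay]\label{thm:onset}
Assume \textnormal{(H1$'$)}, and fix $m\ge2$ and $\tau>0$. The following hold as $\mu\downarrow\mu_c$.
\begin{enumerate}
\item[(i)] If $\omega\tau\notin\pi\mathbb Z$, then
\[
\mathcal H_\infty(\mu)=\kappa(a,b)\,(\mu-\mu_c)^{1/2}+O(\mu-\mu_c),
\]
where $\kappa$ is given by \eqref{eq:kappa} and
\[
a^2=\frac{A^2}2\Bigl(m+\Bigl|\frac{\sin m\omega\tau}{\sin\omega\tau}\Bigr|\Bigr),\qquad
b^2=\frac{A^2}2\Bigl(m-\Bigl|\frac{\sin m\omega\tau}{\sin\omega\tau}\Bigr|\Bigr)>0 .
\]
Moreover, $\mathcal H_\infty$ is locally Lipschitz for small $\mu-\mu_c>0$, and almost everywhere
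$\mathcal H_\infty'(\mu)=\frac12\kappa(a,b)(\mu-\mu_c)^{-1/2}+O(1)$.
\item[(ii)] If $\omega\tau$ is an odd multiple of $\pi$, then
\[
\mathcal H_\infty(\mu)=\bigl(2|C|\sqrt{m'}+o(1)\bigr)(\mu-\mu_c),
\]
where $m'=m$ for even $m$ and $m'=m-1/m$ for odd $m$.
\item[(iii)] If $\omega\tau$ is an even multiple of $\pi$, then
\[
\mathcal H_\infty(\mu)=\Bigl(A|\omega_2|\tau\sqrt{m(m^2-1)/3}+o(1)\Bigr)(\mu-\mu_c)^{3/2}.
\]
\end{enumerate}
In cases \textnormal{(ii)} and \textnormal{(iii)}, $\mathcal H_\infty$ is Lipschitz up to $\mu_c$. In all cases, data satisfying \textnormal{(H2)} and \textnormal{(H3)} obey
\begin{equation}\label{eq:twosided}
|\Ht(\mu)-\mathcal H_\infty(\mu)|\le2\delta_\mu+4q_\mu .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:twosided} follows from two applications of Lemma~\ref{lem:compare}. For the other assertions, consider the translated and rescaled reconstruction
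\[
\gamma_\eps(\theta)=\eps^{-1}\bigl(y(\theta-k\Omega(\eps)\tau,\eps)-y_0(\eps)\bigr)_{k=0}^{m-1}.
\]
Let $Q(\eps)$ be the value of $\HH$ on its image, so that $\mathcal H_\infty(\mu)=\eps Q(\eps)$. By Section~\ref{sec:hopf}, $\gamma_\eps(\theta)$ extends to a $C^1$ function of $(\theta,\eps)$ with $\gamma_0(\theta)=(A\cos(\theta-k\omega\tau))_k$. Lemma~\ref{lem:compare} shows that $Q$ is Lipschitz up to $\eps=0$. Therefore
\begin{equation}\label{eq:Q}
\mathcal H_\infty(\mu)=Q(0)\eps+O(\eps^2),\qquad
\mathcal H_\infty'(\mu)=\frac{Q(\eps)+\eps Q'(\eps)}{2\eps}=\frac{Q(0)}{2\eps}+O(1)\quad\text{a.e.}
\end{equation}

In case (i), $\gamma_0$ is a linear image of the unit circle, and
\[
|\gamma_0(\theta)|^2=\frac{A^2}2\Bigl(m+\frac{\sin m\omega\tau}{\sin\omega\tau}\cos\bigl(2\theta-(m-1)\omega\tau\bigr)\Bigr).
\]
Since $|\sin m\omega\tau|<m|\sin\omega\tau|$, its image is an ellipse with semi-axes $a\ge b>0$, as computed in \cite{PH}. Proposition~\ref{prop:ellipse} gives $Q(0)=\kappa(a,b)$, and \eqref{eq:Q} proves (i). In the other two cases the image of $\gamma_0$ is a segment. Then $Q(0)=0$, and \eqref{eq:Q} gives the Lipschitz assertion.

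In case (ii), let $\mathbf 1=(1,\dots,1)$ and $\mathbf e=((-1)^k)_k$. By \eqref{eq:freq} and \eqref{eq:signal},
\[
\gamma_\eps(\theta)=A\cos\theta\,\mathbf e+\eps(B\cos2\theta+C\sin2\theta)\,\mathbf 1+O(\eps^2).
\]
The component $\mathbf 1^\perp$ of $\mathbf 1$ orthogonal to $\mathbf e$ has squared length $m'$. Apply Proposition~\ref{prop:thin} with first axis along $\mathbf e$, $\eta=\eps$ and $V=(B\cos2\theta+C\sin2\theta)\mathbf 1^\perp$. It gives $G=2|C|\sqrt{m'}$, which proves (ii).

In case (iii), $\Omega(\eps)\tau$ equals $\omega_2\tau\eps^2+O(\eps^3)$ modulo $2\pi$, and $\partial_\theta y=-\eps A\sin\theta+O(\eps^2)$. With $\mathbf k=(0,1,\dots,m-1)$, Taylor's formula gives
\[
\gamma_\eps(\theta)=\frac{y(\theta,\eps)-y_0(\eps)}{\eps}\,\mathbf 1+\eps^2A\omega_2\tau\sin\theta\,\mathbf k+O(\eps^3).
\]
The component $\mathbf k^\perp$ of $\mathbf k$ orthogonal to $\mathbf 1$ has squared length $m(m^2-1)/12$. Apply Proposition~\ref{prop:thin} with first axis along $\mathbf 1$, $\eta=\eps^2$ and $V=A\omega_2\tau\sin\theta\,\mathbf k^\perp$. It gives $G=2A|\omega_2|\tau|\mathbf k^\perp|$, which proves (iii).
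\end{proof}

\begin{corollary}[Explicit finite resolution]
Assume \textnormal{(H1$'$)} and $\omega\tau\notin\pi\mathbb Z$, and let $0<\kappa'<\kappa(a,b)$. There is $\rho>0$ such that all data satisfying \textnormal{(H2)} and \textnormal{(H3)} with $\delta_\mu\le\delta$ and $q_\mu\le q$ obey
\[
\Ht(\mu)\le2q\quad\text{if }-\rho\le\mu-\mu_c<0,\qquad
\Ht(\mu)>2q\quad\text{if }\Bigl(\frac{2\delta+6q}{\kappa'}\Bigr)^2<\mu-\mu_c\le\rho .
\]
The number $\rho$ does not depend on $\delta$ or $q$.
\end{corollary}

\begin{proof}
On the equilibrium side the cloud has diameter at most $2q$. On the periodic side, choose $\rho$ so that $\mathcal H_\infty(\mu)\ge\kappa'(\mu-\mu_c)^{1/2}$ and apply \eqref{eq:twosided}.
\end{proof}

\begin{remark}[The derivative-based estimator]
The estimator of \cite{BEA} looks for the steepest change of the functional. It is motivated by an assumed power law whose derivative blows up at $\mu_c$. Under (H1$'$), Theorem~\ref{thm:onset} shows that this blow-up, with derivatives taken almost everywhere, occurs exactly when $\omega\tau\notin\pi\mathbb Z$. Increasing $m$ does not restore it at a resonant delay.
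\end{remark}

\begin{remark}[Comparison with the normal-form experiment]
Case~A of \cite{BEA} has $A=1$, $m=2$ and $\omega\tau=1.56$, and the coefficient of $\sqrt\mu$ fitted there is $1.7225$. Its $987$ sample points are spaced by $0.12$ in phase, so the largest phase gap is about $0.0096$ and $2\delta_\mu\approx0.0096\sqrt\mu$. The reach is $(b^2/a)\sqrt\mu\approx0.984\sqrt\mu$. With $q_\mu=0$, the bound \eqref{eq:old} guarantees a coefficient of about $1.06$, while \eqref{eq:main} guarantees about $1.716$. Theorem~\ref{thm:onset} gives $\kappa(a,b)\approx1.7319$, which differs from the fitted value by $0.0094$, in agreement with \eqref{eq:twosided}.
\end{remark}

\section{Conclusions and Future Directions}

\subsection*{Summary of findings}
The function $F(R,\delta,q)$ is the exact worst-case persistence of a sampled and perturbed Hopf cycle of reach $R$, in every embedding dimension. Near a nondegenerate bifurcation whose critical mode is observed, no embedding hypothesis is needed, and the leading behavior of the functional can be read from the delay and the coefficients in \eqref{eq:freq} and \eqref{eq:signal}.

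\subsection*{Scope and limitations}
Optimality is proved for the periodic side, under the Hausdorff perturbation model (H3). The equilibrium bound $2q_\mu$ and the constants in \eqref{eq:twosided} are elementary, and we do not claim that they are sharp. If $C=0$ in Theorem~\ref{thm:onset}(ii), or $\omega_2=0$ in (iii), the theorem shows only that the functional is of smaller order than the stated power.

\subsection*{Future directions}
The extremal data of Theorem~\ref{thm:sharp} use disjoint delay windows. Overlapping windows couple the perturbations of different points, and it would be useful to know whether this coupling raises the guaranteed margin. The corresponding exact margin for invariant tori is another natural question.

\end{document}
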